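# The Limits of Scale Selection for Point-Sampled Space Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The tangent of a curve is often estimated from noisy samples by principal component analysis (PCA) in a neighborhood of selected radius. We determine how much any selection rule can achieve in the model of Unnikrishnan, Lalonde, Vandapel and Hebert. The model has a space cubic with nonzero curvature and torsion, $n$ uniform samples, isotropic Gaussian noise, and unweighted neighborhoods centered on the true curve. We take the noise level proportional to $n^{-\beta}$, where $0\le\beta<2/3$.

When the neighborhoods are intervals of the curve parameter and the noise is fixed, the best deterministic radius has expected angular error of order $n^{-2/9}$. The least expected error over all rules, including those that know the true tangent, has order $n^{-2/9}(\log n)^{-1/5}$. For Euclidean balls and $\beta>0$, the largest possible gain over a deterministic radius has order $\log n$. A data-driven rule that knows the noise level attains these orders. For balls and fixed noise, no rule has polynomially decaying expected error.

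## 1 Introduction

Many methods for reconstructing curves from point clouds start by taking the principal eigenvector of a local scatter matrix as the tangent. The result depends on the radius of the neighborhood. Small neighborhoods are dominated by noise, and in large ones torsion tilts the eigenvector away from the tangent.

Unnikrishnan, Lalonde, Vandapel and Hebert [14] posed the problem of choosing the radius that best aligns the eigenvector with the tangent in expectation. They approached it by minimizing an upper bound on the error. This leaves open how much a better rule could gain. A lower bound at each fixed radius does not settle the matter, because a rule may examine about $n$ different eigenvectors and pick one whose errors happen to cancel.

In this paper we bound the error of the best of all these eigenvectors. For the space cubic of [14], with noise level $\sigma=\sigma_0n^{-\beta}$, we prove that

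$$\inf_r\mathbb E\,\theta(r)\asymp\varepsilon_*,\qquad \mathbb E\,\min_r\theta(r)\asymp\frac{\varepsilon_*}{(\log n)^{\alpha}},$$

where $\theta(r)$ is the angular error at radius $r$, and $\varepsilon_*$ and $\alpha$ are given in Table 1. A *window* is an interval of the curve parameter, as in the analysis of [14]. A *ball* is a Euclidean neighborhood among the noisy points.

| Neighborhood | Noise | Radius $r_*$ | Error $\varepsilon_*$ | $\alpha$ |
|---|---|---|---|---|
| window | $0\le\beta\le1/5$ | $(\sigma^4/n)^{1/9}$ | $(\sigma^4/n)^{2/9}$ | $1/5$ |
| ball | $0<\beta\le1/5$ | $(\sigma^2/n)^{1/7}$ | $\sigma^2$ | $1$ |
| either | $1/5<\beta<2/3$ | $(\sigma^2/n)^{1/7}$ | $(\sigma^2/n)^{2/7}$ | $1$ |

*Table 1: A deterministic radius of optimal order, its error, and the exponent of the largest possible logarithmic gain in 3-D.*

The limit belongs to PCA, since the same data determine the tangent with error $O(\sigma/\sqrt n)$. The logarithmic gain is also particular to three dimensions. For windows on curves with a nonzero cubic term, the gain is at least a power of $n$ in the plane, and it is bounded in dimension four and above.

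### 1.1 Related work

Mitra et al. [9] choose a radius for normal estimation by minimizing an error bound. The report [14] develops this approach for curves and identifies the offset caused by torsion. Later perturbation bounds are due to Tyagi et al. [13] for noise-free manifolds and to Kaslovsky and Meyer [8] for noisy quadratic patches. Chen, Li and Yao [2] recover tangents from the Hessian of the noisy log-density with bias $O(\sigma^2)$, the order in the second row of Table 1. All of these are upper bounds. We know of no earlier determination of the least error of local PCA over all data-dependent radii.

Minimax lower bounds are known for tangents under bounded normal noise [1] and for manifold estimation under Gaussian noise [6]. They concern the worst member of a nonparametric class. They give no obstruction for cubics, since algebraic sets can be estimated at the parametric rate by the debiased moment method of González-Sanz et al. [7]. We use that method in Section 6.

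In density estimation, a bandwidth tuned at each point can cancel the bias [11], and the ideal variable bandwidth cannot be matched from data in general [4]. The error there is a scalar. The tangent error of a space curve has two components, which one radius cannot generally cancel together.

Our probabilistic tools have classical origins. Lemma 4 is a quantitative form of Spitzer's integral test for planar Brownian motion [12], whose counterpart in higher dimensions is due to Dvoretzky and Erdős [5]. The embedding in Section 4 is a Skorokhod-type use of Muller's walk on spheres [10].

### 1.2 Approach and outline

The argument has four steps.

1. We state the model (Section 2) and find the bias and spectral gap of the population covariance at every radius (Section 3).
2. We represent the sample perturbation, simultaneously over radii, by one Brownian motion in the normal space (Section 4).
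3. All radii fail when this motion avoids a disc that shrinks with the scale. Estimating the probability of avoidance gives matching lower and upper bounds (Section 5).
4. We construct a data-driven rule that attains the bounds (Section 6).

## 2 Curve model

Let $\gamma(s)=(s,f(s))\in\mathbb R\times\mathbb R^{d-1}$, where $f(s)=as^2+bs^3$ and $b\ne0$. The tangent at the origin is $e_1$. Put $\hat b=b/|b|$. The Frenet model of [14] is

$$d=3,\qquad a=(\kappa/2,0),\qquad b=(0,\kappa\tau/6),\qquad\kappa\tau\ne0.\tag{1}$$

We make the following assumptions.

1. The samples are $X_i=(x_i,w_i)=\gamma(s_i)+\sigma\eta_i$ for $1\le i\le n$. The variables $s_i\sim\mathrm{Uniform}(-1,1)$ and $\eta_i\sim\mathcal N(0,I_d)$ are independent.
2. The noise level is $\sigma=\sigma_0n^{-\beta}$, with $\sigma_0>0$ and $0\le\beta<2/3$.
3. The neighborhood of radius $r\in(0,1]$ consists of the samples with $\varrho_i\le r$. For windows $\varrho_i=|s_i|$, and for balls $\varrho_i=|X_i|$. Balls are considered only in model (1).

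Let $N$ be the number of samples in the neighborhood and $\bar X$ their mean. The scatter matrix is

$$M(r)=\sum_{\varrho_i\le r}(X_i-\bar X)(X_i-\bar X)^\top=\begin{pmatrix}M_{11}&V^\top\\V&M_{22}\end{pmatrix},\qquad V\in\mathbb R^{d-1}.$$

Let $\theta(r)\in[0,\pi/2]$ be the angle between its principal axis and $e_1$, with $\theta(r)=\pi/2$ if $N<2$. Define

$$\Theta=\min_{0<r\le1}\theta(r).$$

Every rule for choosing the radius has error at least $\Theta$, whatever information it uses.

We define $r_*,\varepsilon_*,\alpha$ by Table 1 in every dimension, and put $p=1/(2\alpha)$ and $L=\log n$. We call balls with $\beta=0$ the *exceptional case*, and use the second row of the table for it.

Throughout, $n$ is large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,a,b,\sigma_0,\beta$ and a small number $\delta$ chosen below. The notation $\tilde O(\cdot)$ also allows a fixed power of $L$.

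## 3 The covariance matrix across scales

### 3.1 Orders of magnitude

The following deterministic functions of $r$ describe a neighborhood.

| Quantity | $r\ge\sigma$ | window, $r<\sigma$ | ball, $r<\sigma$ |
|---|---|---|---|
| sample count $k$ | $nr$ | $nr$ | $nr^3/\sigma^2$ |
| tangential extent $h_1$ | $r$ | $\sigma$ | $r$ |
| normal noise extent $h_2$ | $\sigma$ | $\sigma$ | $r$ |
| spectral gap $g$ | $r^2$ | $r^2$ | $r^4/\sigma^2$ |
| angular bias $\mu=r^4/g$ | $r^2$ | $r^2$ | $\sigma^2$ |
| variance $T=kh_1^2h_2^2$ | $n\sigma^2r^3$ | $n\sigma^4r$ | $nr^7/\sigma^2$ |
| angular noise $\nu=\sqrt T/(kg)$ | $\sigma(nr^3)^{-1/2}$ | $\sigma^2(nr^5)^{-1/2}$ | $\sigma^3(nr^7)^{-1/2}$ |

Each function is continuous at $r=\sigma$. The functions $\mu$, $T/r$ and $r^{7/2}\nu$ are nondecreasing. The functions $r^{3/2}\nu$, $T/k^3$ and $\nu\sqrt T/\mu$ are nonincreasing. Also,

$$\mu(r_*)\asymp\nu(r_*)\asymp\varepsilon_*\lesssim\sigma.$$

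Put $T_*=T(r_*)$ and $r_\pm=n^{\pm\delta}r_*$. Define $r_0$ by $k(r_0)=n^\delta$, and let

$$\xi(r)=k^{-1/2}+(r+r^2/\sigma)^{1/2}.$$

Because $\beta<2/3$, each of $r_*$, $r_*^2/\sigma$ and $1/k(r_*)$ decays as a power of $n$. Hence, for every sufficiently small fixed $\delta>0$, we have $r_0<r_-$, $r_0\le n^{-1/10}\sigma$, $r_+^2\le\sigma$, and

$$\xi\le2n^{-\delta/2}\ \text{ on }[r_0,r_+],\qquad\xi\le n^{-4\delta}\ \text{ on }[r_-,r_+].\tag{2}$$

Outside the exceptional case we also have $\varepsilon_*\le n^{-4\delta}$. Finally, the table gives $T(r_0)/T_*\ge n^{3\delta-3}$ and

$$\nu\asymp\varepsilon_*(T/T_*)^{-p}\quad(r_-\le r\lesssim r_*),\qquad\nu\lesssim\mu\,(T/T_*)^{-1/2}\quad(r\gtrsim r_*).\tag{3}$$

### 3.2 Moments

Write $\mathbb E_r$ for expectation over one sample conditioned on $\varrho\le r$. Let $\Sigma$ be the corresponding covariance matrix, partitioned like $M$.

**Lemma 1.** *The following hold uniformly in $0<r\le1$.*

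*(a) We have $n\mathbb P(\varrho\le r)\asymp k$ and $\mathbb E_rx=0$. Moreover $\mathbb E_r[xw]=m(r)\hat b$, where $m(r)\asymp r^4=g\mu$.*

*(b) If $r^2\le\sigma$, then $\mathbb E_r[x^2|w|^2]\asymp h_1^2h_2^2$.*

*(c) The matrix $\Sigma$ is within $O(g)$ of a multiple of the identity. Outside the exceptional case, $\Sigma_{11}-\lambda_{\max}(\Sigma_{22})\gtrsim g$ for $r\le r_+$.*

*(d) For balls with $r\lesssim\sigma$, the density of $X$ varies over the ball by a factor $1+O(r/\sigma)$. There is a bounded vector $\zeta_0$, independent of $r$, such that*
$$\mathbb E_r[xw]\big/\mathbb E_r[x^2|w|^2]=\zeta_0+O(r/\sigma).$$

The proof is in Appendix A.

## 4 A Brownian perturbation model

### 4.1 From the scatter matrix to the angle

For any scalar $c$,

$$|V|\le2\|M-cI\|\sin\theta,\qquad\tan\theta\le\frac{|V|}{M_{11}-\lambda_{\max}(M_{22})},\tag{4}$$

where the second inequality requires a positive denominator.

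To see this, let $\lambda$ be the top eigenvalue. The matrix $M-\lambda I$ annihilates the principal axis and has norm at most $2\|M-cI\|$. The first inequality then follows from $|V|\le|(M-\lambda I)e_1|$. For the second, write the unit eigenvector as $(\cos\theta,u)$. Then $(\lambda I-M_{22})u=V\cos\theta$, and $\lambda\ge M_{11}$.

### 4.2 The embedding

For both kinds of neighborhood, $\varrho_i$ is a function of $(s_i,x_i,|w_i|)$. Given these three variables, the direction of $w_i$ has density proportional to $\exp(|w_i|f(s_i)\cdot\omega/\sigma^2)$ on the unit sphere. Maximal coupling therefore gives a uniform direction $\omega_i$, independent of the three variables, with

$$\mathbb P\big(w_i\ne|w_i|\omega_i\,\big|\,s_i,x_i,|w_i|\big)\lesssim|w_i||f(s_i)|/\sigma^2.\tag{5}$$

Realize $\omega_i$ as the exit point from the unit ball of a Brownian path started at $0\in\mathbb R^{d-1}$. Take this path independent of the three variables, and make the construction independently for each $i$. The duration $D_i$ has mean $1/(d-1)$ and an exponential tail.

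Scale the $i$th path by $x_i|w_i|$ in space and by $x_i^2|w_i|^2$ in time. Concatenate the paths in order of increasing $\varrho_i$, and continue with an independent Brownian motion. By the strong Markov property, the result $B$ is a standard Brownian motion. It satisfies

$$\sum_{\varrho_i\le r}x_i|w_i|\omega_i=B(\mathcal T(r)),\qquad\mathcal T(r)=\sum_{\varrho_i\le r}x_i^2|w_i|^2D_i.$$

We normalize by setting

$$W(t)=\frac{B(T_*t)}{\sqrt{T_*}},\qquad U(t)=\frac{W(t)}{\sqrt t},\qquad t(r)=\frac{\mathcal T(r)}{T_*},\qquad v(r)=\frac{V}{kg}.$$

**Lemma 2.** *There are a fixed power $\Lambda$ of $L$ and a bounded deterministic vector $\zeta$, which is zero for windows, with the following property. With probability $1-O(n^{-2})$, these statements hold simultaneously for all $r\in[r_0,1]$.*

*(a) We have $\theta\gtrsim|v|/(1+\Lambda\nu)$. Outside the exceptional case, $\theta\lesssim|v|$ on $[r_-,r_+]$.*

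*(b) If $r\ge r_+$, then $|v|\asymp\mu$.*

*(c) If $r\le r_+$, then $t(r)\asymp T/T_*$ and*
$$v=\mu'\hat b+\nu'U(t(r))+\tilde O(\xi\nu),\qquad\text{where }\mu'\asymp\mu,\quad\nu'\asymp\nu.$$

*(d) For each $t\in[n^{-\delta/2},1]$, some $r\in[r_-,r_+]$ satisfies*
$$|v(r)|\lesssim\varepsilon_*\big(t^{1/7}+t^{-p}|U(t)+\zeta\sqrt t|\big).$$

*Proof.* The density of $\varrho$ on $[0,1]$ is $O(n^2)$. Thus, with probability $1-O(n^{-6})$, no cell of a grid of mesh $n^{-10}$ contains two of the $\varrho_i$. Every neighborhood then equals the neighborhood at an adjacent grid radius. It suffices to prove the estimates at each grid radius with failure probability $O(n^{-12})$.

We may truncate to $|\eta_i|\le L$ and $D_i\le L^2$. This changes all probabilities and moments below by less than any power of $n$. A sample in the neighborhood then has

$$|X_i|=\tilde O(h_1),\qquad|w_i|=\tilde O(h_2+r^2).$$

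Since $k\gtrsim n^\delta$, Chernoff's bound gives $N\asymp k$. Given their indices, the samples in the neighborhood are independent and identically distributed, with expectation $\mathbb E_r$.

(a) Hoeffding's inequality gives $M/N=\Sigma+\tilde O(h_1^2/\sqrt k)$. By the table, $h_1^2/(g\sqrt k)$ equals either $k^{-1/2}$ or $\nu$. Outside the exceptional case, $\nu\lesssim n^{7\delta/2}\varepsilon_*\le n^{-\delta/2}$ on $[r_-,r_+]$. Both claims now follow from (4) and Lemma 1(c).

(b) Hoeffding's inequality gives

$$V/N=\mathbb E_r[xw]+\tilde O\big(g\nu(1+r^2/h_2)\big).$$

For $r\ge r_+$ we have $\nu\lesssim n^{-3\delta/2}\varepsilon_*\lesssim n^{-3\delta/2}\min(\mu,\sigma)$. Also $r^2/h_2\le1+\mu/\sigma$. The error is therefore $o(g\mu)$, and Lemma 1(a) applies.

(c) Now $|w_i|=\tilde O(h_2)$. In a window $|s_i|\le r$, and in a ball $|s_i|\le r+\sigma L$. In every case, the right side of (5) is $\tilde O(r+r^2/\sigma)=\tilde O(\xi^2)$.

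The vectors $x_i(w_i-|w_i|\omega_i)$ thus have mean $\mathbb E_r[xw]$, size $\tilde O(h_1h_2)$ and second moment $\tilde O(h_1^2h_2^2\xi^2)$. By Bernstein's inequality, their sum is $N\mathbb E_r[xw]+\tilde O(\xi\sqrt T)$.

For the centering term, $\bar x=\tilde O(h_1/\sqrt k)$ and

$$\bar w=\mathbb E_r\big[w-|w|\omega\big]+\tilde O(h_2/\sqrt k)=\tilde O(h_2\xi).$$

Hence $N\bar x\bar w=\tilde O(\xi\sqrt T)$. Applying Hoeffding's inequality and Lemma 1(b) to the clock as well, we obtain

$$V=N\mathbb E_r[xw]+B(\mathcal T)+\tilde O(\xi\sqrt T),\qquad\mathcal T=\frac{N\mathbb E_r[x^2|w|^2]}{d-1}\big(1+\tilde O(k^{-1/2})\big)\asymp T.\tag{6}$$

Dividing by $kg$ proves (c).

(d) Let $i$ be the sample whose path is being traced at time $T_*t$, and take $r=\varrho_i$. By (c), this sample exists and $r_-\le r\lesssim r_*$. Between times $T_*t$ and $\mathcal T(r)$, the clock advances by $\tilde O(T/k)$, and $B$ moves by at most $2|x_i||w_i|=\tilde O(\sqrt{T/k})$. So (6) remains valid with $T_*t$ in place of $\mathcal T$. By (2), its remainder contributes

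$$\tilde O(\xi\nu)=\tilde O(n^{-\delta/2}\varepsilon_*)\lesssim\varepsilon_*t^{1/7}$$

to $v$. By (3), $\nu\asymp\varepsilon_*t^{-p}$.

In the first and third rows of Table 1, $\mu$ has order $\varepsilon_*t^2$ and $\varepsilon_*t^{2/3}$ respectively. The claim follows with $\zeta=0$.

In the second row, $d=3$, $T_*\asymp1$, $T/(kg)\asymp\varepsilon_*$ and $r/\sigma\lesssim r/r_*\asymp t^{1/7}$. Lemma 1(d) and (6) give

$$N\mathbb E_r[xw]=2\zeta_0T_*t+O(Tt^{1/7}).$$

The claim follows with $\zeta=2\sqrt{T_*}\,\zeta_0$. ∎

### 4.3 The smallest neighborhoods

**Lemma 3.** *With probability $1-O(n^{-\delta})$, we have $\theta(r)\ge n^{-2\delta}$ for all $r\le r_0$.*

*Proof.* Condition on the $\varrho_i$. The samples remain independent. Each sample with $\varrho_i\le r_0$ has a law within total variation $O(r_0/\sigma)=O(n^{-1/10})$ of a rotation-invariant law. For windows that law is $\mathcal N(0,\sigma^2I)$. For balls it is the uniform law on a sphere, by Lemma 1(d).

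For independent rotation-invariant samples, each principal axis is uniformly distributed. It lies within $n^{-2\delta}$ of $e_1$ with probability $O(n^{-2\delta})$. The expected number of samples with $\varrho_i\le r_0$ is $O(n^\delta)$, and so is the expected number of neighborhoods. The failure probability is therefore $O(n^{\delta-1/10}+n^{-\delta})$. ∎

### 4.4 Avoiding a shrinking disc

The process $Z(u)=U(e^u)$ is stationary and Gaussian, with covariance $e^{-|u-u'|/2}I$. It follows that $u\mapsto U(t_0e^{-u})$ has the same law for every $t_0>0$.

**Lemma 4.** *Let $W$ be planar. For each $K\ge1$ there is $\ell_0$ with the following property. Suppose $\ell$ is $K$-Lipschitz on $[0,u_1]$ and $\ell(u)\ge\ell_0+u/K$. Put*

$$I(u)=\int_0^u\frac{du'}{2\ell(u')},\qquad\mathcal A=\{|Z(u)|>e^{-\ell(u)}\text{ for }0\le u\le u_1\}.$$

*Then every Borel set $Q\subset\mathbb R^2$, with $P_Q=\mathbb P(Z(0)\in Q)$, satisfies*

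$$\big|e^{I(u_1)}\,\mathbb P(Z(0)\in Q,\ \mathcal A)-P_Q\big|\le\tfrac12\sqrt{P_Q}.$$

The proof is in Appendix B. Summing over the annuli $j\le|z|<j+1$ shows that, for any constant $C$,

$$\mathbb E\big[e^{C|Z(0)|};\mathcal A\big]\lesssim e^{-I(u_1)}.\tag{7}$$

## 5 Angular bounds for all selection rules

### 5.1 Deterministic radii

**Proposition 5.** *Under the assumptions of Section 2, and outside the exceptional case, $\inf_r\mathbb E\,\theta(r)\asymp\varepsilon_*$.*

*Proof.* At $r=r_*$, Lemma 2(a,c) gives $\theta\lesssim\varepsilon_*(1+\sup_{c\le t\le C}|U(t)|)$ with probability $1-O(n^{-2})$, for constants $0<c<C$. This proves the upper bound.

For the lower bound, Lemma 3 covers $r\le r_0$, and Lemma 2(a,b) covers $r\ge r_+$. For any other fixed $r$, Lemma 2(c) places $t(r)$ in a deterministic interval $[t_1,Ct_1]$. By Brownian scaling, $U\cdot\hat b\ge1$ throughout this interval with probability bounded below. On that event $|v|\gtrsim\mu+\nu\gtrsim\varepsilon_*$, so $\theta\gtrsim\min(\varepsilon_*,1/\Lambda)=\varepsilon_*$. ∎

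The radius selected in [14] is reported to change little with sampling density. By Lemma 2(a,b), a radius that stays bounded away from zero leaves an error bounded away from zero. A consistent rule must therefore shrink the radius.

### 5.2 3-D curves

**Theorem 6.** *Let $d=3$, under the assumptions of Section 2. In each case of Table 1,*

$$\mathbb E\,\Theta\asymp\varepsilon_*(\log n)^{-\alpha}.$$

*For balls with fixed noise, $n^c\,\mathbb E\,\Theta\to\infty$ for every $c>0$.*

*Proof of the lower bounds.* Choose a large constant $C_1$ and a small constant $c_1>0$. Let $\mathcal E$ be the event that

$$|U(t)|\ge\max(C_1t^p,\,n^{-\delta/4})\qquad\text{for }n^{-3}\le t\le1,\tag{8}$$

$$W(t)\cdot\hat b\ge-c_1t\qquad\text{for }t\ge1.\tag{9}$$

We first show that $\mathcal E$, together with the events of Lemmas 2 and 3, implies

$$\Theta\gtrsim\min(\varepsilon_*,n^{-2\delta}).\tag{10}$$

Lemma 3 handles $r\le r_0$. Three cases remain.

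1. *Suppose $r_0\le r\le r_+$ and $t(r)\le1$.* Then $t(r)\ge n^{-3}$, $r\lesssim r_*$ and $\mu\lesssim\varepsilon_*$. If $r\ge r_-$, then (3) and (8) give $\nu|U|\gtrsim C_1\varepsilon_*$. If $r<r_-$, then $\nu|U|\gtrsim n^{3\delta/2-\delta/4}\varepsilon_*$. For large $C_1$, the Brownian term in Lemma 2(c) therefore dominates the bias. It also dominates the remainder, by (2) and (8). Hence $|v|\gtrsim\nu|U|$, and Lemma 2(a) gives $\theta\gtrsim\min(\varepsilon_*,n^{-\delta/4}/\Lambda)$.

2. *Suppose $r_0\le r\le r_+$ and $t(r)\ge1$.* Then $r\gtrsim r_*$, so $\mu\gtrsim\varepsilon_*$, and (3) gives $\nu\sqrt{t(r)}\lesssim\mu$. For small $c_1$, Lemma 2(c) and (9) imply $v\cdot\hat b\gtrsim\mu$. Hence $\theta\gtrsim\min(\varepsilon_*,1/\Lambda)$.

3. *Suppose $r\ge r_+$.* Lemma 2(a,b) gives the same bound as in case 2.

This proves (10).

Next we bound $\mathbb P(\mathcal E)$. Take $K=13/\delta$ in Lemma 4, and define $t_0<1$ by $C_1t_0^p=e^{-\ell_0}$. Apply the lemma with

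$$Z(u)=U(t_0e^{-u}),\qquad\ell(u)=\min(\ell_0+pu,\ \delta L/4),\qquad u_1=3L.$$

Then $I(u_1)=\alpha\log L+O(1)$. For $Q=\{1\le|z|\le2\}$ we have $P_Q=e^{-1/2}-e^{-2}$, so $P_Q-\frac12\sqrt{P_Q}>0.1$. Thus, with probability $\gtrsim L^{-\alpha}$, condition (8) holds for $t\le t_0$ and $U(t_0)\in Q$.

Condition on such a path up to time $t_0$. The point $W(t_0)$ lies in a fixed compact set strictly outside the forbidden disc. With probability bounded below, $W$ then satisfies (8) on $[t_0,1]$ and ends with $W(1)\cdot\hat b\ge0$. Indeed, it suffices to follow a thin tube that moves outward and then around the disc.

After time $1$, the process $W(t)\cdot\hat b+c_1t$ is a Brownian motion with positive drift, started at $c_1$ or above. It stays positive forever with probability bounded below. So $\mathbb P(\mathcal E)\gtrsim L^{-\alpha}$.

The events of Lemmas 2 and 3 fail with probability $o(L^{-\alpha})$. By (10),

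$$\mathbb E\,\Theta\gtrsim L^{-\alpha}\min(\varepsilon_*,n^{-2\delta}).$$

In the cases of Table 1 the minimum is $\varepsilon_*$. In the exceptional case the bound is $n^{-2\delta}/L$, and $\delta$ may be arbitrarily small. This proves both lower bounds.

*Proof of the upper bound.* By Lemma 2(a,d), $\mathbb E\,\Theta\lesssim\varepsilon_*\mathbb E\,\Xi+n^{-2}$, where

$$\Xi=\min_{n^{-\delta/2}\le t\le1}\big(t^{1/7}+t^{-p}|U(t)+\zeta\sqrt t|\big).\tag{11}$$

Fix $y\ge L^{-2}$ and put $t_y=\min(1,(y/2)^7)$. If $\Xi>y$, then

$$|U(t)+\zeta\sqrt t|>\tfrac y2\,t^p\qquad\text{for }n^{-\delta/2}\le t\le t_y.$$

Let $Z(u)=U(t_ye^{-u})$. The Cameron–Martin formula on $[0,t_y]$ removes the drift $\zeta t$ from $W$ at the cost of the weight

$$\exp\big(\zeta\cdot W(t_y)-|\zeta|^2t_y/2\big)\le e^{|\zeta||Z(0)|}.$$

Without the drift, the event implies the event $\mathcal A$ of Lemma 4, with $K=3$ and

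$$u_1=\delta L/4,\qquad\ell(u)=\ell_1+pu,\qquad\ell_1=\ell_0+(1+7p)\log_+(2/y).$$

Here $e^{-I(u_1)}=(\ell_1/(\ell_1+pu_1))^\alpha$. For $y\ge2$, the event also implies $1\le e^{|Z(0)|-y/2}$. Thus (7) gives

$$\mathbb P(\Xi>y)\lesssim e^{-y/2}\big(1+\log_+(2/y)\big)^\alpha L^{-\alpha}.$$

Integrating over $y$ yields $\mathbb E\,\Xi\lesssim L^{-2}+L^{-\alpha}$. ∎

The proof locates the samples responsible for the expected error. With probability of order $(\log n)^{-\alpha}$, every radius has error of order at least $\varepsilon_*$. On other samples the best radius can do much better.

### 5.3 Curves in other dimensions

**Theorem 7.** *Consider windows, under the assumptions of Section 2, so that $b\ne0$. If $d=2$, then $\mathbb E\,\Theta\lesssim n^{-c}\varepsilon_*$ for some $c>0$. If $d\ge4$, then $\mathbb E\,\Theta\asymp\varepsilon_*$.*

*Proof.* For $d=2$, the motion $W$ is real-valued and $\zeta=0$. By the arcsine law, it has a zero in $[n^{-\delta/2},n^{-\delta/4}]$ except with probability $\frac2\pi\arcsin(n^{-\delta/8})$. Such a zero gives $\Xi\le n^{-\delta/28}$ in (11). Since always $\Xi\le1+|W(1)|$, the Cauchy–Schwarz inequality proves the claim.

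For $d\ge4$, the upper bound follows from Proposition 5. A Brownian motion in $\mathbb R^3$ started at $z$ hits the ball of radius $h$ about the origin with probability at most $h/|z|$. Projecting $W$ onto three coordinates gives

$$\mathbb P\Big(\min_{j\le u\le j+1}|Z(u)|\le h\Big)\lesssim h.$$

For the function $\ell$ used in the lower bound of Theorem 6, it follows that

$$\mathbb P(\mathcal A^c)\lesssim\sum_{0\le j\le u_1}e^{-\ell(j)}\lesssim e^{-\ell_0}.$$

Choose $\ell_0$ so that $\mathbb P(\mathcal A^c)<\frac12\mathbb P(1\le|Z(0)|\le2)$. The rest of that proof now gives $\mathbb P(\mathcal E)\gtrsim1$, and (10) completes the argument. ∎

## 6 An algorithm attaining the bounds

The minimum $\Theta$ is defined using the true tangent. To attain its order from data, we replace the true tangent by a pilot estimate.

**Theorem 8.** *Under the assumptions of Section 2, there is a radius $\hat r$, computed only from $\sigma$, the samples and their neighborhoods, such that*

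$$\mathbb E\,\theta(\hat r)\le\mathbb E\,\Theta+O(\sigma/\sqrt n).$$

*In particular, for $d=3$ and each case of Table 1, $\mathbb E\,\theta(\hat r)\asymp\varepsilon_*(\log n)^{-\alpha}$.*

*Proof.* Fix an inner product on the polynomials on $\mathbb R^d$ of degree at most three. Following [7], form the debiased moment matrix

$$\hat G(P,Q)=\frac1n\sum_i\big(e^{-\sigma^2\Delta/2}(PQ)\big)(X_i),$$

where $\Delta$ is the Laplacian. Given the $s_i$, its mean is $G(P,Q)=n^{-1}\sum_i(PQ)(\gamma(s_i))$. Each summand has conditional variance $O(\sigma^2)$, so $\mathbb E\|\hat G-G\|^2\lesssim\sigma^2/n$.

The matrix $G$ annihilates $\mathcal K=\{P:P\circ\gamma=0\}$, and $\mathbb EG$ is positive definite on $\mathcal K^\perp$. By Hoeffding's inequality, the eigenvalues of $G$ on $\mathcal K^\perp$ are bounded below, except with exponentially small probability.

Let $\hat{\mathcal K}$ be spanned by the eigenvectors of $\hat G$ with eigenvalue below $1/L$. We use the Davis–Kahan theorem [3]: if a group of eigenvalues of a symmetric matrix is separated from the rest by $c$, a symmetric perturbation of norm $h\le c/4$ changes its spectral projector by $O(h/c)$. When $\|\hat G-G\|<1/L$, the projectors onto $\hat{\mathcal K}$ and $\mathcal K$ therefore differ by $O(\|\hat G-G\|)$. This condition fails with probability $O(L^2\sigma^2/n)=o(\sigma/\sqrt n)$.

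For an orthonormal basis $(P_j)$ of $\mathcal K$, the matrix $\sum_j\nabla P_j(0)\nabla P_j(0)^\top$ is a linear function of the projector onto $\mathcal K$. Its kernel is exactly $\mathbb Re_1$. Indeed, each gradient is orthogonal to $e_1$, and the components of $w-f(x)$ belong to $\mathcal K$.

Let $\tilde e$ be the lowest eigenvector of the corresponding matrix for $\hat{\mathcal K}$. A second application of the Davis–Kahan theorem gives $\mathbb E\,\angle(\tilde e,e_1)\lesssim\sigma/\sqrt n$.

Choose $\hat r$ so that the principal axis of $M(\hat r)$ is closest to $\tilde e$. The triangle inequality gives $\theta(\hat r)\le\Theta+2\angle(\tilde e,e_1)$. The last assertion follows from Theorem 6, because $\varepsilon_*\gtrsim(\sigma^2/n)^{2/7}$. ∎

This rule shows that the lower bound cannot be raised by restricting attention to data-driven rules. If the cubic model were known to be exact, one would report the more accurate pilot itself.

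## 7 Conclusions

For the space-curve model of [14], we have found the order of the least expected error obtainable by scale selection in every case of Table 1. No refinement of the perturbation bound, the curvature and torsion estimates, or the iteration can improve on the best deterministic radius by more than a factor of order $(\log n)^{1/5}$ or $\log n$, according to the case. Both factors are attained.

The results are asymptotic, and they concern unweighted PCA centered on the true curve. For balls under fixed noise we have excluded every polynomial rate, but have not determined the exact order. The range $\beta\ge2/3$ also remains open. So does weighted PCA, which was proposed in [14] and for which the Brownian representation used here is not available.

# Appendices

## Appendix A Moments of a neighborhood

This appendix proves Lemma 1.

### A.1 Windows

Here $\mathbb P(\varrho\le r)=r$, and conditionally $s$ is uniform on $[-r,r]$. Thus

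$$\mathbb E_rx=0,\qquad\mathbb E_r[xw]=br^4/5,\qquad\mathbb E_r[x^2|w|^2]=\mathbb E_r\big[(s^2+\sigma^2)(|f(s)|^2+(d-1)\sigma^2)\big].$$

The matrix $\Sigma-\sigma^2I$ has first diagonal entry $r^2/3$, and all its other entries are $O(r^4)$. Parts (a)–(c) follow.

### A.2 A positivity identity for balls

Write $X=(x,y,z)$ and $\gamma(s)=(s,a_1s^2,b_2s^3)$. By reflection we may assume $b_2>0$. The law of $X$ is invariant under $(x,y,z)\mapsto(-x,y,-z)$, so $\mathbb E_rx=\mathbb E_r[xy]=0$.

Let $H$ be a set invariant under separate sign changes of $x$ and $z$. Averaging the Gaussian density over these changes gives

$$\mathbb E[xz\mathbf 1_H\mid s]=\int_Hxz\,\sinh\frac{sx}{\sigma^2}\,\sinh\frac{b_2s^3z}{\sigma^2}\;\frac{e^{-(|X|^2+|\gamma(s)|^2-2a_1s^2y)/(2\sigma^2)}}{(2\pi\sigma^2)^{3/2}}\,dX.\tag{12}$$

The integrand is nonnegative, so the expectation increases with $H$.

We now fix a large constant $A$ and consider two ranges of radii. In the exceptional case we take $A\ge1/\sigma$, so that only the second range is needed.

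### A.3 Balls with $r\ge A\sigma$

The constants in this subsection do not depend on $A$. Choose $c_2\le1/4$ so that $|\gamma(s)|\le r/4$ whenever $|s|\le c_2r$. Let $S_r=\{s:c_2r/2\le|s|\le c_2r\}$.

For large $A$, a sample with $s\in S_r$ and $|\eta|\le1$ lies in the ball and has $|x|\gtrsim r$. This event has probability $\gtrsim r$. By symmetry of $\eta$, the conditional mean of $|w|^2$ on it is $\gtrsim\sigma^2$.

In the other direction, the ball lies in the slab $|x|\le r$, and $\mathbb E[|s|^j;|x|\le r]\lesssim r^{j+1}$ for each fixed $j\ge0$. Together these observations give

$$\mathbb P(\varrho\le r)\asymp r,\qquad\mathbb E_rx^2\asymp r^2,\qquad\mathbb E_r|w|^2\lesssim\sigma^2+r^4,$$

$$r^2\sigma^2\lesssim\mathbb E_r[x^2|w|^2]\lesssim r^2(\sigma^2+r^4).$$

This proves (b). For (c), note that $\|\Sigma\|\le r^2$. The gap is at least $\mathbb E_rx^2-\mathbb E_r|w|^2$, which is $\gtrsim r^2$ when $A$ is large and $r\le r_+$.

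It remains to estimate $\mathbb E[xz;\varrho\le r]$. By (12), it is at most its value on the slab, which is $b_2\mathbb E[s^3x;|x|\le r]\lesssim r^5$. It is at least the contribution from $s\in S_r$ and the cube $[-r/2,r/2]^3$.

Given $s$, the integral over the cube factors into three one-dimensional integrals. Let $\phi$ be the $\mathcal N(0,\sigma^2)$ density and put $h=r/2$. For $|m|\le h/2$ and large $A$,

$$\frac{d}{dm}\int_{-h}^hu\,\phi(u-m)\,du=\int_{-h}^h\phi(u-m)\,du-h\phi(h-m)-h\phi(h+m)\ge\tfrac12.$$

Thus the truncated means of $x$ and $z$ keep their signs and at least half their sizes. The $y$ factor is also at least $1/2$. The cube therefore contributes at least $b_2s^4/8$ for each $s\in S_r$, and hence $\gtrsim r^5$ in total. This proves (a).

### A.4 Balls with $r\le A\sigma$

The argument here applies to any fixed $A$. For $\sigma\le r\le A\sigma$, the two relevant columns of the table in Section 3.1 agree up to constants.

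Put $q=X/\sigma$ and $R=r/\sigma$. The density of $q$ is $\sigma\psi/2$, where

$$\psi(q)=\int_{|u|\le1/\sigma}\phi_3(q-m(u))\,du,\qquad m(u)=(u,\ a_1\sigma u^2,\ b_2\sigma^2u^3),$$

and $\phi_j$ is the standard Gaussian density on $\mathbb R^j$. On $|q|\le A$, the function $\psi$ is bounded below and bounded in $C^2$, uniformly for $\sigma\le\sigma_0$. This gives $\mathbb P(\varrho\le r)\asymp\sigma R^3$, part (b), and the density statement in (d).

By (12),

$$\int_{|q|\le R}q_1q_3\,\psi=\sigma^2\int_{|q|\le R}q_1^2q_3^2\,\Psi,$$

where

$$\Psi(q)=b_2\phi_3(q)\int_{|u|\le1/\sigma}u^4\,\frac{\sinh(m_1q_1)}{m_1q_1}\,\frac{\sinh(m_3q_3)}{m_3q_3}\,e^{m_2q_2-|m|^2/2}\,du.$$

Since $|m(u)|\ge|u|$, the function $\Psi$ is uniformly bounded and Lipschitz on $|q|\le A$. Restricting the integral to a fixed interval of $u$ bounds it below. Hence $\mathbb E_r[xz]\asymp\sigma^4R^4=r^4$, and

$$\frac{\mathbb E_r[xz]}{\mathbb E_r[x^2|w|^2]}=\frac{\Psi(0)}{2\psi(0)}+O(R).$$

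This completes (a) and (d).

For (c), the product of a traceless quadratic form and an affine function integrates to zero over a centered ball. Taylor's theorem therefore shows that the traceless part of $\mathbb E_r[qq^\top]$ is $O(R^4)$. Also $|\mathbb E_rq|=O(R^2)$. Thus $\Sigma$ is within $O(\sigma^2R^4)=O(g)$ of a multiple of the identity.

If $\beta>0$, then $\sigma\to0$. By dominated convergence, $\psi$ tends to $\psi_0(q)=\phi_2(q_2,q_3)$ in $C^2$ on $|q|\le A$. The rotational derivative $(q_1\partial_2-q_2\partial_1)(q_1q_2\psi_0)$ integrates to zero over the ball, so

$$\int_{|q|\le R}(q_1^2-q_2^2)\,\psi_0=\int_{|q|\le R}q_1^2q_2^2\,\psi_0\asymp R^7.$$

The same holds with any unit normal coordinate in place of $q_2$. Replacing $\psi_0$ by $\psi$ changes the left side by $o(R^7)$, by the Taylor argument above. Since $\mathbb E_rx=0$, we conclude that $\Sigma_{11}-\lambda_{\max}(\Sigma_{22})\gtrsim\sigma^2R^4\asymp g$. ∎

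## Appendix B The avoidance probability

This appendix proves Lemma 4. Constants here depend only on $K$, and we assume $\ell_0\ge4$.

Put $Y(u)=\log|Z(u)|+\ell(u)$. Let $S$ be the first time at which $Y\le0$, with $S=\infty$ if there is none. Define

$$\Omega_u=\{Z(0)\in Q,\ S>u\},\qquad q(u)=\mathbb P(\Omega_u),\qquad F(u)=\mathbb E[Y(u);\Omega_u]\ge0.$$

The process $\log|Z(u)|+u/2=\log|W(e^u)|$ is a local martingale, because $\log|z|$ is harmonic in the punctured plane. On $\Omega_0$, the process stopped at $S$ is bounded below, and it is bounded above by the integrable variable $\sup_{u\le u_1}|W(e^u)|$. It is therefore a martingale. Since $Y(S)=0$ when $0<S<\infty$, optional stopping gives

$$F(u)=F(0)+\int_0^u\big(\ell'(u')-\tfrac12\big)q(u')\,du'.\tag{13}$$

Next, $F-\ell q=\mathbb E[\log|Z(u)|;\Omega_u]$. The variable $Z(u)$ is standard Gaussian, so $\mathbb P(|\log|Z(u)||>y)\lesssim e^{-2y}$. Split the expectation according to whether $|\log|Z(u)||\le\sqrt\ell$, and apply the Cauchy–Schwarz inequality to the remaining part. This gives

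$$|F-\ell q|\le\sqrt\ell\,q+C\sqrt{P_Q}\,e^{-\sqrt\ell/2}.$$

The growth assumption on $\ell$ implies $e^{I(u)}\le\ell(u)^{K/2}$. Setting $J=e^IF/\ell$, we obtain

$$|J-e^Iq|\le\ell^{-1/2}\big(e^Iq+C\sqrt{P_Q}\big),\qquad\text{and hence}\qquad|J-e^Iq|\lesssim\ell^{-1/2}\big(J+\sqrt{P_Q}\big).\tag{14}$$

By (13), almost everywhere,

$$J'=\frac{\ell'-1/2}{\ell}\,(e^Iq-J),\qquad\text{so}\qquad|J'|\lesssim\ell^{-3/2}\big(J+\sqrt{P_Q}\big).$$

We have $\int_0^{u_1}\ell^{-3/2}\le2K\ell_0^{-1/2}$. The Cauchy–Schwarz inequality gives $|q(0)-P_Q|\le e^{-\ell_0}\sqrt{P_Q}$, so (14) gives $J(0)=P_Q+O(\ell_0^{-1/2}\sqrt{P_Q})$. Gronwall's inequality and a final use of (14) yield

$$e^{I(u_1)}q(u_1)=P_Q+O\big(\ell_0^{-1/2}\sqrt{P_Q}\big).$$

For $\ell_0$ sufficiently large, the error is at most $\frac12\sqrt{P_Q}$. ∎
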